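# MIN–MAX STOCK LEVELS FOR A NETWORK OF INDEPENDENT DEMANDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An item is to be stocked at $n$ locations which can ship to one another. The demands are independent and nonnegative, and only their means and standard deviations are known. A unit of shortage costs at least as much as a unit of surplus. We give a second-order cone program whose value, for one location, is Scarf's min–max loss. For arbitrary metric shipping costs, it yields stock levels whose worst expected loss is within an absolute constant factor of the min–max loss. When surplus is cheap compared with shortage and with every shipment, its value is the min–max loss to first order, uniformly in the size and shape of the network. With an extra iterated logarithm in the error term, this remains true for asymmetric costs obeying the triangle inequality, and for orders which must be filled as they arrive.

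## I. INTRODUCTION

Work on the pooling of inventories, beginning with Eppen [1], has usually taken the distribution of demand as given. For a single location, Scarf [9] showed that the mean and standard deviation are enough to produce a simple and defensible stock level. We ask what takes the place of his rule when many locations, with independent demands, can come to one another's aid.

Let $h>0$ be the cost of a unit left over (purchase cost less salvage value), and let $b$ be the cost of a unit short (price less purchase cost). We assume throughout that $b\ge h$. Shipping a unit from $j$ to $i$ costs $d_{ij}\ge0$, where $d_{ii}=0$ and $d_{ij}\le d_{ik}+d_{kj}$. If the stocks are $y\ge0$ and the demands are $x\ge0$, the loss is

$$L(y,x)=\min_w\Big\{\sum d_{ij}w_{ij}+h\Big(\sum y_j-\sum w_{ij}\Big)+b\Big(\sum x_i-\sum w_{ij}\Big)\Big\},$$

where $w\ge0$, $\sum_iw_{ij}\le y_j$ and $\sum_jw_{ij}\le x_i$. The profit is $b\sum x_i-L$.

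Call a demand vector $X$ *admissible* if its components are independent and nonnegative, with given means $\mu_i>0$ and standard deviations $\sigma_i>0$. Put

$$M(y)=\sup_{X\text{ admissible}}E\,L(y,X),\qquad M=\inf_{y\ge0}M(y).$$

Scarf's method is to bound the loss by a quadratic function of demand. It does not carry over directly, because a quadratic cannot distinguish independent demands from uncorrelated ones. We shall instead use one quadratic for each location, bounding the cost of a surge in demand at that location alone.

Let $m_i=\min(\mu_i,\sigma_i)$. For safety stocks $z\ge0$, write $Z_i(\rho)=\sum_j(\rho-d_{ij})^+z_j$. Define

$$V=\min_{z,\alpha,\lambda\ge0}\ \Big\{h\sum_jz_j+\sum_i(m_i\alpha_i+\sigma_i^2\lambda_i)\Big\}\tag{1}$$

subject to

$$\rho\le\alpha_i+2\sqrt{\lambda_iZ_i(\rho)}\qquad\text{for all } i \text{ and all } h\le\rho\le b.\tag{2}$$

Condition (2) is the same as

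$$\rho t-Z_i(\rho)\le\alpha_it+\lambda_it^2\qquad\text{for all }t\ge0.\tag{3}$$

The left side of (3) is piecewise linear in $\rho$. It therefore suffices to impose (2) at $h$, at $b$, and at the values $d_{ij}$ between them; call this set $D_i$. Thus (1) is a second-order cone program of size $O(n^2)$.

We write $R_i=m_i\alpha_i+\sigma_i^2\lambda_i$. The letter $C$ denotes absolute constants, which depend on none of $n,d,b,h,\mu,\sigma$.

**Theorem 1.** *Suppose $d$ is symmetric, and let $(z,\alpha,\lambda)$ solve (1). Then the stock levels*

$$y_i=\mu_i+z_i+R_i/h$$

*satisfy $M(y)\le CM$.*

The second theorem identifies the min–max loss itself. Let

$$\delta=\min\big(b,\ \min_{i\ne j}d_{ij}\big),\qquad\gamma=\sqrt{h/\delta}.$$

Let $N_0=1$ and $N_{k+1}=2^{N_k}$, and let $\Lambda\ge1$ be the least integer with $N_{\Lambda-1}\ge\ln(b/h)$. This iterated logarithm is at most 5 whenever $b/h\le e^{65536}$.

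By a *sequential rule* we mean one which sees demand arrive in pieces and must fill or refuse each piece at once, wholly or in part. The order of arrival may depend on $X$ in any way. The loss of such a rule is never less than $L(y,X)$.

**Theorem 2.** *Suppose $\delta\ge h$. Symmetry of $d$ is assumed only in (c).*

*(a) $M\ge\max(\tfrac18,\,1-2\gamma)\,V$.*

*(b) Put $\kappa=\Lambda\gamma$. There are stock levels and a sequential rule whose expected loss is at most $(1+C\kappa^{1/4}+C\kappa)V$, for every admissible $X$ and every order of arrival.*

*(c) If $d$ is symmetric, there are stock levels $y$ with $M(y)\le(1+C\gamma^{1/4})V$.*

*The stock levels and the rule are constructed explicitly from a solution of (1).*

The closest earlier work is that of Foussoul and Goyal [3]. For uncorrelated nonnegative demands with bounded coefficients of variation, and $b\ge h$, they apply Scarf's rule to a hierarchy of clusters. They come within a factor $O(\log^4n)$ of the min–max loss on a general metric, and within a polylogarithmic factor for sequential arrivals. Govindarajan, Sinha and Uichanco [5] had earlier given a semidefinite heuristic for known covariances. Fafe and Goyal [2] study the network when the joint distribution is given. Li and Prokhorov [7] treat independent demands served from a single warehouse, and explain why independence obstructs the usual duality. We know of no earlier guarantee for general networks which is independent of $n$.

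Our class of demands is narrower than that of [3] in requiring independence, and wider in allowing any coefficients of variation. We do not settle their uncorrelated problem. Our constants are large and have not been optimized.

## II. THE SOLUTION FOR SYMMETRIC SHIPPING COSTS

Let $F$ be the set of vectors $f$ with $-h\le f_i\le b$ and $f_i-f_j\le d_{ij}$. Then

$$L(y,x)=\ell(x-y),\qquad\text{where }\ \ell(v)=\max_{f\in F}\langle f,v\rangle.\tag{4}$$

Indeed, the dual of the transportation problem maximizes $\langle u,x\rangle-\langle v,y\rangle$ over $u_i\le b$, $v_j\ge-h$, $u_i-v_j\le d_{ij}$. Given such a pair, $f_i=\min\{b,\min_j(v_j+d_{ij})\}$ belongs to $F$ and satisfies $u\le f\le v$.

We also note that $M(y)$ is unchanged if variances smaller than $\sigma_i^2$ are admitted. With probability $\epsilon$, replace $X_i$ by a nonnegative variable of mean $\mu_i$ and suitably large variance. This restores the prescribed variance and changes the expected loss by at most $2\epsilon b\mu_i$. Neither of these remarks uses symmetry.

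For symmetric $d$, define the seminorm

$$\|v\|=\max\{\langle f,v\rangle:\ f\in F,\ |f_i|\le h\text{ for all }i\}.$$

Theorem 1 rests on two lemmas.

**Lemma 1.** *If $d$ is symmetric, or if $\delta\ge h$, then $M\ge V/8$. If $\delta\ge h$, then also $M\ge(V-h\sum m_i)/(1+\gamma^2)$.*

**Lemma 2.** *Let $d$ be symmetric. Let $(z,\alpha,\lambda)\ge0$ satisfy (2), with objective value $V'$, and put $s_i=z_i+R_i/h$. If the $\xi_i$ are independent, with $E\xi_i=0$, $E|\xi_i|\le2m_i$ and $E\xi_i^2\le\sigma_i^2$, then*

$$E\,\ell(\xi-s)\le C\,(V'+E\|\xi\|).$$

Before proving the lemmas we deduce the theorem. If $X$ is admissible, then $\xi=X-\mu$ satisfies the conditions of Lemma 2. For any stock levels $y'$, Jensen's inequality gives

$$E\|\xi\|\le E\|X-y'\|+\|\mu-y'\|\le2E\|X-y'\|\le2M(y').$$

Hence $M(y)\le C(V+2M)\le10\,CM$. The term $E\|\xi\|$ never has to be evaluated, since no choice of stocks can avoid it.

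**Proof of Lemma 1.** Consider the problem of maximizing $\sum\rho\,q_{i\rho}$ over $p_{i\rho}>0$ and $q_{i\rho}\ge0$, where $\rho\in D_i$, subject to

$$\sum_\rho q_{i\rho}\le m_i,\qquad\sum_\rho\frac{q_{i\rho}^2}{p_{i\rho}}\le\sigma_i^2,\qquad\sum_{i,\rho}p_{i\rho}(\rho-d_{ij})^+\le h.\tag{5}$$

The first two conditions are imposed for every $i$, and the third for every $j$. They are convex and can be satisfied strictly. With multipliers $\alpha_i,\lambda_i,z_j$, and with $t_{i\rho}=q_{i\rho}/p_{i\rho}$, the Lagrangian is the objective of (1) plus

$$\sum_{i,\rho}p_{i\rho}\big[\rho t_{i\rho}-Z_i(\rho)-\alpha_it_{i\rho}-\lambda_it_{i\rho}^2\big].$$

The supremum of this sum is $0$ if (3) holds, and $+\infty$ otherwise. By Slater's theorem, the supremum of $\sum\rho\,q_{i\rho}$ under (5) is $V$.

Fix $p,q$ satisfying (5), and $0<\theta\le1$. The last constraint, taken at $j=i$, shows that $\sum_\rho p_{i\rho}\le1$. Independently at each location, let $(\rho_i,J_i)$ equal $(\rho,t_{i\rho})$ with probability $\theta p_{i\rho}$, and $(0,0)$ otherwise. Put $X_i=\mu_i+J_i-EJ_i$. By (5), these demands are nonnegative, with means $\mu_i$ and variances at most $\sigma_i^2$.

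Let

$$g_j=\max_i(\rho_i-d_{ij})^+.$$

The triangle inequality gives $g\in F$, and (5) gives $0\le Eg_j\le\theta h$. Since $g_i\ge\rho_i$, we have for every $y$

$$E\langle g-Eg,X-y\rangle=\sum_i\big(E\,g_iJ_i-Eg_i\,EJ_i\big)\ge\theta\sum_{i,\rho}q_{i\rho}(\rho-\theta h).\tag{6}$$

If $d$ is symmetric, then $(g-Eg)/2\in F$. If $\delta\ge h$, then $|Eg_i-Eg_j|\le\gamma^2d_{ij}$, so that $(g-Eg)/(1+\gamma^2)\in F$, and again $(g-Eg)/2\in F$. The two assertions now follow from (4) and (6), with $\theta=1/2$ and $\theta=1$ respectively. ∎

**Proof of Lemma 2.** For a vector $v$ and a set $Q$, write $v(Q)=\sum_{i\in Q}v_i$. Let $B(i,\rho)$ denote the closed ball. Like [3] we use a hierarchy of clusters, but ours depends on $z$ and appears only in the proof.

*Step 1. The clusters.* Put $\rho_k=4^kh$. Call every location a center of level $-1$. For $k\ge0$, examine the centers $o$ of level $k-1$ in decreasing order of $z(B(o,3\rho_k))$. If $o$ is within $6\rho_k$ of a center already retained, attach it to one such center. Otherwise retain it as a center of level $k$, attached to itself.

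The locations whose successive attachments lead to a given center $o_Q$ of level $k$ form a cluster $Q$ of level $k$. Clusters of different levels are regarded as distinct. Put $z_Q=z(B(o_Q,3\rho_k))$. The balls $B(o_Q,3\rho_k)$ of one level are disjoint, and for $i\in Q$,

$$d(i,o_Q)\le8\rho_k,\qquad z(B(i,\rho_k))\le z_Q.\tag{7}$$

The first inequality follows by summing a geometric series. For the second, the level $k-1$ center $o$ of $i$ lies within $2\rho_k$ of $i$. Hence $B(i,\rho_k)\subset B(o,3\rho_k)$, and $o_Q$ was examined no later than $o$.

Suppose $\rho_k\le b$. Let $Q'=\{i\in Q:\alpha_i<\rho_k/2\}$ and $v_Q=\sum_{i\in Q'}\sigma_i^2$. By (7), $Z_i(\rho_k)\le\rho_kz_Q$. Therefore (2) gives

$$\lambda_iz_Q\ge\rho_k/16\quad(i\in Q'),\qquad v_Q\le16\,z_QR(Q)/\rho_k.\tag{8}$$

*Step 2. Decomposing $f$.* Given $f\in F$ and a cluster $Q$ of level $k$, with parent $P$, put

$$\phi_Q=(f(o_Q)-9\rho_k)^+,\qquad w_Q=\phi_Q-\phi_P.$$

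Since $d(o_Q,o_P)\le24\rho_k$, we have $0\le w_Q\le51\rho_k$. If $w_Q>0$, then $f>\rho_k$ on both $Q$ and $B(o_Q,3\rho_k)$, and in particular $\rho_k\le b$. The $\rho_k$ which are less than $f_j$ have sum at most $\frac43f_j^+$. Consequently, with $T_Q=(z_Q+R(Q)/h)/68$,

$$\sum_Qw_QT_Q\le\langle f^+,s\rangle\le\langle f,s\rangle+h\sum s_j=\langle f,s\rangle+V'.$$

Let $\phi_i$ be the value of $\phi_Q$ for the level 0 cluster containing $i$. Then $\phi_i=\sum_{Q\ni i}w_Q$. By (7), the remainder $u_i=f_i-\phi_i$ lies in $[-h,17h]$. It follows that

$$\ell(\xi-s)\le V'+\sup_{f\in F}\langle u,\xi\rangle+51\sum_{k:\,\rho_k\le b}\ \sum_{Q\text{ of level }k}\rho_k\,(\xi(Q)-T_Q)^+.\tag{9}$$

*Step 3. The last term of (9).* First remove from each $\xi(Q)$ the locations outside $Q'$. The expected cost of doing so for location $i$, over all levels, is at most

$$51\,E|\xi_i|\sum_{\rho_k\le2\alpha_i}\rho_k\le Cm_i\alpha_i.$$

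If $Q'$ is not empty, then $T_Q>0$, and we truncate in the manner of Fuk and Nagaev [4]. Split each $\xi_i$, $i\in Q'$, according as $|\xi_i|\le T_Q$ or not, and center both parts. The large parts have total mean absolute value at most $2\sum E|\xi_i|1_{|\xi_i|>T_Q}$. The sum $Y$ of the small parts satisfies

$$EY^4\le3v_Q^2+16\sum E\xi_i^41_{|\xi_i|\le T_Q},\qquad(Y-T_Q)^+\le Y^4/T_Q^3.$$

Thus

$$E(\xi(Q')-T_Q)^+\le\frac{3v_Q^2}{T_Q^3}+16\sum_{i\in Q'}E\min\Big(|\xi_i|,\frac{\xi_i^4}{T_Q^3}\Big).$$

Since $(68T_Q)^3\ge z_Q^2R(Q)/h$, (8) gives $\rho_kv_Q^2/T_Q^3\le C4^{-k}R(Q)$. These terms have total at most $CV'$.

Again by (8), $T_Q\ge\rho_k/(C\lambda_i)$ for $i\in Q'$. The remaining terms belonging to location $i$ therefore have total at most

$$C\,E\sum_k\rho_k\min\big(|\xi_i|,\ \lambda_i^3\xi_i^4/\rho_k^3\big)\le C\lambda_i\sigma_i^2,$$

as one sees by dividing the sum at $\rho_k=\lambda_i|\xi_i|$. Hence the last term of (9) has expectation at most $CV'$.

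*Step 4. The middle term of (9).* The remainder $u$ jumps at the boundaries of clusters, so it cannot be bounded directly by $\|\xi\|$. We use the following contraction inequality of Maurer [8]. Suppose real functions $\psi_i$ and vector-valued functions $\Gamma_i$, defined on a countable set, satisfy $|\psi_i(f)-\psi_i(f')|\le|\Gamma_i(f)-\Gamma_i(f')|$ in the Euclidean norm. Then, for independent uniform signs $\tau_i,\tau_{il}$,

$$E\sup_f\sum_i\tau_i\psi_i(f)\le\sqrt2\,E\sup_f\sum_{i,l}\tau_{il}\Gamma_{il}(f).$$

By continuity we may apply it on $F$.

Let $\omega(x)=h\big(\cos\frac x{6h},\sin\frac x{6h}\big)$. For $f,f'\in F$, the angle $(u_i-u_i')/6h$ is at most $3<\pi$ in absolute value. The triangle inequality for arcs of a circle therefore gives

$$|u_i-u_i'|\le3\pi\big(|\omega(f_i)-\omega(f_i')|+|\omega(\phi_i)-\omega(\phi_i')|\big).$$

Let $\zeta=\xi-\xi'$, where $\xi'$ is an independent copy of $\xi$. By Jensen's inequality, $E\sup\langle u,\xi\rangle\le E\sup\langle u,\zeta\rangle$. The law of $\zeta$ is unchanged by independent sign changes. Apply the contraction inequality, conditionally on $\zeta$, with $\psi_i=\zeta_iu_i$ and $\Gamma_i=C\zeta_i(\omega(f_i),\omega(\phi_i))$.

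Each coordinate of $\omega(f)$ lies in $F$ and is bounded by $h$. Each coordinate of $\omega(\phi)$ is bounded by $h$ and constant on clusters of level 0. Hence

$$E\sup_f\langle u,\xi\rangle\le C\,E\|\xi\|+Ch\sum_{Q\text{ of level }0}E|\xi(Q)|.$$

Finally, (8) with $k=0$ gives

$$hE|\xi(Q)|\le4R(Q)+h\sqrt{v_Q}\le6R(Q)+2hz_Q,$$

and these terms have total at most $6V'$. This proves Lemma 2, and with it Theorem 1. ∎

## III. THE SOLUTION WHEN SURPLUS IS CHEAP

In this section $\delta\ge h$, and $d$ need not be symmetric. Since $Z_i(\delta)=\delta z_i$, condition (2) gives

$$hz_i+\sigma_i^2\lambda_i\ge2\sigma_i\sqrt{h\lambda_iz_i}\ge\sigma_i\gamma(\delta-\alpha_i)^+.$$

Thus $hz_i+R_i\ge m_i\gamma\delta$, and so

$$h\sum m_i\le\gamma V.\tag{10}$$

Together with Lemma 1, this proves Theorem 2(a).

Put $\eta_i=(X_i-\mu_i)^+$. Then $E\eta_i=E(\mu_i-X_i)^+\le m_i$ and $E\eta_i^2\le\sigma_i^2$. By (10), it is cheap to hold many times the expected excess demand. We shall give each location a plan for meeting its own excess, and use this cheap reserve to keep the plans from interfering.

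**Lemma 3.** *Let $(z,\alpha,\lambda)\ge0$ satisfy (2), and let $0<\epsilon\le1$. There are nondecreasing piecewise linear functions $a_{ij}(t)$, with $a_{ij}(0)=0$, $a_{ij}\le z_j$ and $\sum_ja_{ij}'\le1$, and there are numbers $U_j\ge0$, with the following property. If*

$$c_i(t)=\sum_jd_{ij}a_{ij}(t)+b\Big(t-\sum_ja_{ij}(t)\Big),$$

*then for every admissible $X$,*

$$Ec_i(\eta_i)\le(1+\epsilon)R_i,\qquad\sum_iEa_{ij}(\eta_i)\le U_j,\qquad\sum_jU_j\le\frac2\epsilon\sum_im_i.$$

*Moreover $U_j>0$ unless $a_{ij}\equiv0$ for every $i$.*

**Proof.** Let location $i$ meet an excess $t$ from the stocks $z_j$ with $d_{ij}<b$, nearest first, and lose whatever remains. Let $\bar a_{ij}(t)$ be the amount taken from $j$. The cost is $\rho t-Z_i(\rho)$, where $\rho$ is the cost of the last unit. Either $\rho=0$ or $\delta\le\rho\le b$, so by (3) the cost is at most $\alpha_it+\lambda_it^2$.

Put $t_i=\epsilon\sigma_i^2/m_i$. Define $a_{ij}=\bar a_{ij}$ on $[t_i,\infty)$, and interpolate linearly on $[0,t_i]$. Then $c_i(t)\le\alpha_it+\lambda_it(t+t_i)$, which gives the first inequality. By Chebyshev's inequality,

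$$Ea_{ij}(\eta_i)\le\frac{m_i}{t_i}\bar a_{ij}(t_i)+\int_{t_i}^\infty\bar a_{ij}'(t)\frac{\sigma_i^2}{t^2}\,dt.$$

Let $U_j$ be the sum of the right side over $i$. For fixed $i$, the sum of the right side over $j$ is at most $m_i+\sigma_i^2/t_i\le2m_i/\epsilon$. ∎

**Proof of Theorem 2(b).** Let $(z,\alpha,\lambda)$ solve (1), and put

$$\epsilon=\min(1,\kappa^{1/4}),\qquad K=\frac2{\epsilon^2},\qquad\theta_0=1,\qquad\theta_k=\frac{\epsilon}{2^kN_k}\quad(1\le k<\Lambda).$$

Each triple $(\theta_kz,\alpha,\lambda/\theta_k)$ satisfies (2). Let $a^k,c^k,U^k$ be given for it by Lemma 3, so that $Ec_i^k(\eta_i)\le(1+\epsilon)R_i/\theta_k$.

Location $j$ holds $\mu_j$ units for its own use. For each $0\le k<\Lambda$ it also holds a separate pool, of size

$$N_k\theta_kz_j+KU_j^k.$$

Demand at $i$ is first met from its own $\mu_i$ units. When its accumulated excess is $t$, the $k$-th plan directs a fraction $(a_{ij}^k)'(t)$ of further demand to $j$ and refuses the rest. Divide the demand among *routes* $(j_0,\dots,j_{\Lambda-1})$ according to the product of these fractions, each entry being a location or a refusal.

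Demand on a route is sent to pool $0$ at $j_0$. If that pool is empty, it is sent to pool $1$ at $j_1$, and so on. It is lost if it reaches a refusal or the end of the route. This is a sequential rule.

Fix $i$, and a pool $(k,j)$ on one of its routes. In any order of arrival, location $l$ takes at most $a_{lj}^k(\eta_l)\le\theta_kz_j$ from this pool. Put

$$Y=\sum_{l\ne i}\frac{a_{lj}^k(\eta_l)}{\theta_kz_j},\qquad u=\frac{U_j^k}{\theta_kz_j}>0.$$

The pool can become empty only if $Y\ge N_k-1+Ku$, and this event is independent of $\eta_i$. The terms of $Y$ are independent and lie in $[0,1]$, and $EY\le u$. Hence $Ee^Y\le e^{2u}$. Markov's inequality applied to $e^Y-1$ bounds the probability of the event by

$$e^{1-N_k}\,\frac{e^{2u}-1}{e^{Ku}-1}\le\frac2K\,e^{1-N_k}=:q_k.$$

The cost of the $k$-th entry of a route, for $k\ge1$, is paid only if the preceding pool is empty. Conditioning on $\eta_i$, we find that the expected cost of shipping and shortage at $i$ is at most

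$$Ec_i^0(\eta_i)+\sum_{k=1}^{\Lambda-1}q_{k-1}Ec_i^k(\eta_i)+b\,q_{\Lambda-1}m_i.$$

Now $q_{k-1}/\theta_k=e\,\epsilon\,2^k(2/e)^{N_{k-1}}$, and these numbers have sum at most $C\epsilon$. Also $b\,q_{\Lambda-1}\le eh$ by the definition of $\Lambda$. The cost at $i$ is therefore at most $(1+C\epsilon)R_i+ehm_i$.

The expected surplus is at most $\sum m_i$ plus the total size of the pools. That total is at most $(1+\epsilon)\sum z_j+4\Lambda\epsilon^{-3}\sum m_i$. By (10), the whole expected loss is at most

$$(1+C\epsilon+C\kappa\epsilon^{-3})V\le(1+C\kappa^{1/4}+C\kappa)V.\qquad∎$$

## IV. SOME CONSEQUENCES OF THE SOLUTION

**1.** For one location, condition (2) at $\rho=b$ implies all the others. Minimizing over $z$ and $\lambda$ leaves $m\alpha+\sigma\sqrt{h/b}\,(b-\alpha)$, for $0\le\alpha\le b$. Hence

$$V=\min(\sigma\sqrt{bh},\ b\mu).$$

This is exactly the min–max loss found in [9], including the case in which it is best to stock nothing.

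**2.** The unfavorable demands constructed in Lemma 1 have a simple form. Each location has a base level, at or below its mean, and occasional surges. The last condition of (5) says that these surges give a unit of stock an expected value of at most $h$, wherever it is placed. Theorem 2 shows that, when $\kappa$ is small, no admissible demands can do appreciably more harm against the stock levels of part (b).

**3.** Suppose all locations have the same $\mu$ and $\sigma$, with $\sigma\le\mu$, and that the symmetries of $d$ act transitively. By convexity, (1) has a solution which is the same at every location.

Put $A(\rho)=\sum_j(\rho-d_{ij})^+$. For a given $\alpha$, the least cost per location is

$$\sigma\alpha+\sigma\sqrt h\,\max_{h\le\rho\le b}\frac{(\rho-\alpha)^+}{\sqrt{A(\rho)}}.$$

Since $A(\rho)\ge h$, this is least at $\alpha=0$. Therefore

$$V=n\sigma\sqrt{\beta h},\qquad z_i=\frac\sigma2\sqrt{\frac\beta h},\qquad\text{where }\ \beta=\max_{h\le\rho\le b}\frac{\rho^2}{A(\rho)}.$$

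The network enters only through the effective shortage cost $\beta$, and the maximum is attained in $D_i$. In the following table each link costs $\delta\ge h$, $b=k\delta$ for an integer $k\ge1$, and $n\ge2k$.

| Links | $\beta$ | $V/(n\sigma\sqrt{\delta h})$ |
|---|---|---|
| None | $k\delta$ | $\sqrt k$ |
| One-way ring | $2k\delta/(k+1)$ | $\sqrt{2k/(k+1)}$ |
| Two-way ring | $\delta$ | $1$ |
| All pairs | $\delta$ | $1$ |

To verify the entries, take $\rho=l\delta$ with $1\le l\le k$. Then $A(\rho)=l(l+1)\delta/2$ on the one-way ring, and $A(\rho)=l^2\delta$ on the two-way ring. Adding links can only increase $A$, while $A(\delta)=\delta$ in every case.

Now let $h\to0$, with $\delta$ and $k$ fixed. By Theorem 2, uniformly in $n\ge2k$, a two-way ring has the same min–max loss to first order as a network with all possible links. A one-way ring loses a factor less than $\sqrt2$. This is a min–max counterpart of the chaining principle of Jordan and Graves [6].

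## V. THE RESULT WITHOUT THE ITERATED LOGARITHM

It remains to prove Theorem 2(c). Let $S(v)=\max\{\langle f,v\rangle:f\in F,\ f\ge0\}$. This function is nonnegative and nondecreasing, and $S(-s)=0$ for $s\ge0$. Writing $f=f^+-f^-$ in (4), we obtain, for $s\ge0$,

$$EL(\mu+s,X)\le h\sum s_i+h\sum m_i+ES(\eta-s).\tag{11}$$

We need a standard monotonicity argument (Topkis [10]). Suppose $v\le v'$, and that $f,f'$ attain $S(v),S(v')$. The vectors $f\vee f'$ and $f\wedge f'$ are feasible, and

$$\langle f\vee f',v'\rangle+\langle f\wedge f',v\rangle-\langle f',v'\rangle-\langle f,v\rangle=\langle(f-f')^+,v'-v\rangle\ge0.$$

Thus $f\vee f'$ attains $S(v')$. It follows that there is a largest maximizer $f[v]$, and that it increases with $v$.

Let $(z,\alpha,\lambda)$ solve (1). Put $\epsilon=\gamma^{1/4}$ and $K=\epsilon^{-2}$, and take $a,c,U$ from Lemma 3. We claim that for any $s^0\ge0$, the stocks $s=s^0+z+KU$ satisfy

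$$ES(\eta-s)\le(1+\epsilon)\sum R_i+\frac1K\,ES(\eta-s^0).\tag{12}$$

Introduce the demands one at a time. Put $v^i=(\eta_1,\dots,\eta_i,0,\dots,0)-s$, and let $a_i$ be the vector with components $a_{ij}(\eta_i)$. Every $f\in F$ satisfies $\eta_if_i\le c_i(\eta_i)+\langle f,a_i\rangle$. Since $0\le a_i\le z$, monotonicity gives

$$S(v^i)\le c_i(\eta_i)+S(v^{i-1}+a_i)\le c_i(\eta_i)+S(v^{i-1})+\langle f[v^{i-1}+z],a_i\rangle.$$

The vector $f[v^{i-1}+z]$ is independent of $a_i$, and it is at most $f^*=f[\eta-s^0-KU]$. Taking expectations and summing, we get

$$ES(\eta-s)\le(1+\epsilon)\sum R_i+\langle Ef^*,U\rangle.$$

On the other hand,

$$S(\eta-s^0)\ge\langle f^*,\eta-s^0\rangle=S(\eta-s^0-KU)+K\langle f^*,U\rangle\ge K\langle f^*,U\rangle.$$

This proves (12).

To choose $s^0$, apply Lemma 2 with the larger surplus cost $h'=h/\epsilon^2$, which satisfies $h'\le\delta\le b$. Use the variables $\xi=\eta-E\eta$ and the triple $(\epsilon z,\alpha,\lambda/\epsilon)$, whose objective value for $h'$ is at most $V/\epsilon$. We obtain stocks $s'$, not depending on the distribution, with $h\sum s_i'\le\epsilon V$. Since $S\le\ell$, they satisfy

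$$ES(\eta-E\eta-s')\le C\Big(\frac V\epsilon+2h'\sum m_i\Big)\le\frac{CV}\epsilon,$$

where the last step uses (10).

Take $s^0=s'+m$. Since $E\eta\le m$, the last term of (12) is at most $C\epsilon V$. By (10) and Lemma 3,

$$h\sum m_i\le\epsilon V,\qquad hK\sum U_j\le2\gamma\epsilon^{-3}V=2\epsilon V.$$

Substitution in (11) gives $M(\mu+s)\le(1+C\epsilon)V$. This completes the proof of Theorem 2. ∎
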